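\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}\newcommand{\vv}{\mathbf v}\newcommand{\ww}{\mathbf w}
\newcommand{\av}{\mathbf a}\newcommand{\cv}{\mathbf c}\newcommand{\oo}{\mathbf o}
\newcommand{\tv}{\boldsymbol\vartheta}
\newcommand{\Ab}{\mathsf A}\newcommand{\Bb}{\mathsf B}\newcommand{\Cb}{\mathsf C}
\newcommand{\Ub}{\mathsf U}\newcommand{\Xb}{\mathsf X}
\newcommand{\CC}{\mathcal C}\newcommand{\DD}{\mathcal D}\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}\newcommand{\GG}{\mathcal G}\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}\newcommand{\PP}{\mathcal P}\newcommand{\QQ}{\mathcal Q}
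\newcommand{\TT}{\mathcal T}\newcommand{\UU}{\mathcal U}\newcommand{\WW}{\mathcal W}
\newcommand{\XX}{\mathcal X}\newcommand{\ZZ}{\mathcal Z}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Concave tents over extreme points:\\ second-order cone constructions\\ for all semialgebraic objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concave tent of a function over a nonconvex set is a concave function that coincides with it on that set. It turns minimization over the set into concave minimization over the convex hull. Gabl obtained tents as optimal value functions of conic problems when the set lies on the boundary of an ellipsoid and the objective is, up to a concave term, a worst-case quadratic function. We replace both hypotheses by conditions that are necessary as well as sufficient. Let the feasible set consist of extreme points of a compact convex set $\DD\subseteq\R^n$. Then every semialgebraic objective that is bounded above, continuous or not, has a tent defined by $n+1$ scaled copies of $\DD$ and a second-order cone system. The size of this system is polynomial in the length of a quantifier-free description of the objective, and the tent can be chosen closed if the objective is upper semicontinuous. Conversely, a conic tent of the single function $\|\x\|_2^2$ already yields a conically representable set $\DD$. We also exhibit a compact semialgebraic set of extreme points over which this function has concave tents but no semidefinite one.
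\end{abstract}
{\bf Keywords:} Nonconvex Optimization, Concave Extensions, Second-Order Cone Optimization, Semialgebraic Geometry

\section{Introduction}
Our subject is the problem
\begin{equation}\label{eqn:Problem}
\inf_{\x\in\R^n}\{f(\x)\colon \x\in\XX\},
\end{equation}
where $\XX\subseteq\R^n$ is nonempty and bounded and no convexity is assumed. Gabl \cite{gabl} calls $g$ a \emph{concave tent} of $f$ over $\XX$ if $g$ is concave on $\conv(\XX)$ and equal to $f$ on $\XX$. The infimum of such a function over $\conv(\XX)$ is the value of \eqref{eqn:Problem}, so concave minimization methods become available. Tents belong to the concave extensions studied in \cite{crama,ts}, and their existence is classical: a continuous function on a closed set of extreme points of a compact convex set has a continuous concave extension (\cite{lima}, see also \cite{bl}). For optimization one needs more, namely a tent that is the optimal value function of a conic problem of moderate size. The concave envelope cannot serve in general, since even convex hulls of semialgebraic sets may lack semidefinite representations \cite{sch18}.

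The most general construction known to us is \cite[Theorem 8]{gabl}. It applies to objectives
\begin{equation}\label{eqn:GablClass}
f(\x)=h(\x)+\x\T\Ab\x+2\av\T\x+\max_{\uu\in\UU}\{2\uu\T\Bb\x+\uu\T\Cb\uu+2\cv\T\uu\},
\end{equation}
with $h$ closed, proper and concave and $\UU\subseteq\R^q$ nonempty, compact and convex. The points of $\XX$ must satisfy equations $\mathcal A(\x\x\T,\x)=\mathbf b$, where $\mathcal A$ is linear and $\mathcal A(\mathsf M,\oo)=\oo$ has no nonzero positive semidefinite solution. The tent is then $h$ plus the value of a conic problem that involves a semidefinite block of order $n+q+1$ and the set
\[
\GG(\UU):=\operatorname{cl}\conv\left\{\begin{bmatrix}1\\ \uu\end{bmatrix}\begin{bmatrix}1\\ \uu\end{bmatrix}\T\colon \uu\in\UU\right\}.
\]
This theorem has three restrictions. By \cite[Lemma 9]{gabl}, its hypothesis on $\XX$ means that $\XX$ lies on the boundary of an ellipsoid, which already fails for the vertices of a generic hexagon. The term $h$ is carried along unchanged, and the part that is actually treated is locally Lipschitz \cite[Proposition 4]{gabl}. Finally, $\GG(\UU)$ need not have a semidefinite representation, as the standard simplex in $\R^5$ shows \cite{bkt}.

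We remove these restrictions by means of one observation. A product of two variables can be linearized without error if one factor sits at an extreme point of a known convex set. We therefore store each number $a$ as the point $(a,a^2)$ of a parabola, and we design convex constraints that send such points to such points. Exactness then survives any number of compositions, while sizes only add up.

Several ingredients are borrowed. The linearization is the disjunctive formulation of \cite{balas,cs}; it has been studied for products of polytopes with simplices in \cite{drt} and is an instance of the perspectification technique of \cite{zhen}. Relaxing a function one operation at a time goes back to McCormick \cite{mcc}. Tarasov and Vyalyi \cite{tv} reduced the comparison of numbers given by arithmetic circuits to semidefinite feasibility. To extract roots we use the virtual roots of \cite{glm}, together with $2\times2$ blocks in the spirit of Scheiderer's representation of planar convex sets \cite{sch21}. Bolte, L\^e, Pauwels and Vaiter \cite{blpv} showed that every semialgebraic function is the value function of a polynomial bilevel problem. Those problems are not jointly convex in parameter and variables, so they do not produce concave extensions.

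\section{Contribution}
Our results are the following.
\begin{itemize}
\item We extend \cite[Theorem 8]{gabl} from subsets of ellipsoid boundaries to subsets of the extreme points of any compact convex set. The semidefinite block becomes optional (Theorem~\ref{thm:Explicit}).
\item Over these sets we construct tents of all semialgebraic functions that are bounded above, using polynomially many second-order cone constraints. For upper semicontinuous functions the tents are closed, as those of \cite{gabl} are. This is our main result (Theorem~\ref{thm:Main}).
\item For objectives given by a straight-line program, the number of these constraints is linear in the length of the program (Corollary~\ref{cor:Programs}).
\item We prove that the hypotheses on $f$ and $\XX$ are necessary (Theorem~\ref{thm:Characterization}), and that $\XX\subseteq\ext(\conv(\XX))$ alone does not guarantee semidefinite tents (Example~\ref{exmp:NoTent}).
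\item For general feasible sets we give a concave reformulation with one additional decision variable (Corollary~\ref{cor:Lifting}).
\end{itemize}

\subsection{Notation}
We keep the conventions of \cite{gabl} for vectors, matrices and sets. In particular, $\irg ij=\{i,\dots,j\}$, $\Delta_k$ is the standard simplex in $\R^k$, $\mathcal S^k$ is the space of symmetric matrices, and $\bullet$ is the Frobenius product. We write $(\uu,\Ub)\in\GG(\UU)$ if the matrix with blocks $1,\uu\T,\uu,\Ub$ lies in $\GG(\UU)$. The set of extreme points of a convex set $\DD$ is $\ext(\DD)$.

A \emph{formula} is a Boolean combination of conditions $P>0$, $P=0$, $P<0$ on real polynomials. Its \emph{length} is its number of symbols, where polynomials are written as sums of monomials, powers are written as products, and a real coefficient counts as one symbol. A set is semialgebraic if a formula describes it, and a function is semialgebraic if its graph is. By $\poly(\ell)$ we mean a quantity bounded by a polynomial in $\ell$ that depends on nothing else.

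\section{Conic tents and necessary conditions for their existence}
We first fix what it means for a tent to be given by a conic problem.

\begin{defn}
A \emph{system} is a finite list of linear equations, weak linear inequalities and second-order cone constraints of the form $\alpha^2\le\beta\gamma$, $\beta,\gamma\geq0$, where $\alpha,\beta,\gamma$ are real affine functions of the variables. Its \emph{size} is the number of variables and constraints. It is \emph{bounded} if its solution set is bounded, and hence compact. A set is \emph{soc-representable} if it is a coordinate projection of the solution set of a system, and \emph{psd-representable} if linear matrix inequalities are admitted too.
\end{defn}

\begin{defn}\label{def:ConicTent}
Let $f\colon\XX\to\R$ and let $\KK\subseteq\R^{n+1}$ be convex. Suppose that
\[
g(\x):=\sup\{t\colon(\x,t)\in\KK\}
\]
is nowhere $+\infty$, and that for $\x\in\XX$ the supremum is attained and equals $f(\x)$. Then we call $g$ the tent \emph{carried by} $\KK$. It is an \emph{soc tent} or a \emph{psd tent} if $\KK$ is representable in the respective sense, and it is \emph{closed} if $\KK$ is closed.
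\end{defn}

Such a $g$ is a proper concave function and is finite on $\conv(\XX)$. In particular it has an affine majorant \cite[Corollary 12.1.2]{rock}. This restricts both $f$ and $\XX$.

\begin{prop}\label{prop:Necessary}
Let $\XX$ be nonempty, compact and semialgebraic.
\begin{itemize}
\item[a)] If $f$ has an soc or psd tent over $\XX$, then $f$ is semialgebraic and bounded above. If the tent is closed, then $f$ is upper semicontinuous.
\item[b)] If $\|\x\|_2^2$ has an soc (psd) tent over $\XX$, then $\XX\subseteq\ext(\DD)$ for a bounded soc-representable (psd-representable) set $\DD$. If the tent is closed, then $\DD$ can be chosen compact.
\end{itemize}
\end{prop}
\begin{proof}
In a), $f$ is semialgebraic by the Tarski--Seidenberg theorem and bounded above because of the affine majorant. If $\KK$ is closed, $\x_k\to\x$ in $\XX$ and $f(\x_k)\to t\in\R$, then $(\x,t)\in\KK$ and so $t\le f(\x)$.

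For b), the affine majorant shows that $\{(\x,t)\in\KK\colon\|\x\|_2^2\le t\}$ is bounded. Its projection $\DD$ onto $\x$ contains $\XX$, is representable in the same sense as $\KK$, and is compact if $\KK$ is closed. If $\x\in\XX$ were the midpoint of distinct $\y,\z\in\DD$, we would get the contradiction
\[
\|\x\|_2^2=g(\x)\geq\tfrac12g(\y)+\tfrac12g(\z)\geq\tfrac12\|\y\|_2^2+\tfrac12\|\z\|_2^2>\|\x\|_2^2.\qedhere
\]
\end{proof}

\section{The admissible sets and functions}
Proposition~\ref{prop:Necessary} tells us which hypotheses to aim for.

\begin{asm}\label{asm:Set}
We have $\emptyset\neq\XX\subseteq\ext(\DD)$ for a bounded convex set $\DD\subseteq\R^n$.
\end{asm}

The set $\DD$ may be much larger and simpler than $\conv(\XX)$. In the setting of \cite{gabl} an ellipsoid will do. Further soc-representable choices are all polytopes, the $\ell_p$-balls with rational $p>1$ \cite{btn}, and all compact convex semialgebraic sets in the plane \cite[Theorem 0.1]{sch21}.

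\begin{asm}\label{asm:Function}
The function $f$ is real-valued and bounded above on a compact set $\ZZ\supseteq\XX$, and its graph $\{(\x,f(\x))\colon\x\in\ZZ\}$ is described by a formula $\Phi(\x,t)$ of length $\ell$.
\end{asm}

One may take $\ZZ=\XX$ if $\XX$ is compact and semialgebraic, but a larger set such as a box can give a shorter formula. Every variable occurs in $\Phi$ because $\ZZ$ is bounded, so $n\le\ell$. The assumption covers fractional powers, eigenvalues, ranks, zero norms and fixed charges. By the Tarski--Seidenberg theorem it also covers \eqref{eqn:GablClass} whenever $\UU$, $\ZZ$ and $h$ are semialgebraic and $h$ is finite on $\ZZ$, although $\ell$ may then be large.

\section{Building tents from second-order cones}
We proceed from the simple to the general. First we treat products, which is enough for the functions \eqref{eqn:GablClass}. Then we realize arithmetic and root extraction by convex constraints. After that we prove the main theorem, discuss its hypotheses and turn to general feasible sets.

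\subsection{Worst-case quadratic functions over sets of extreme points}
For a nonempty bounded convex set $\DD\subseteq\R^n$ and a simplex $\TT\subseteq\R^q$ with vertices $\vv_0,\dots,\vv_q$, put
\[
\PP(\DD,\TT):=\Big\{\sum_{j=0}^q\big(\z_j,\ \lambda_j\vv_j,\ \z_j\vv_j\T\big)\colon \boldsymbol\lambda\in\Delta_{q+1},\ \z_j\in\lambda_j\DD,\ j\in\irg0q\Big\}.
\]
This set is convex, and it is compact if $\DD$ is. It also inherits any conic representation of $\DD$, at the price of $q+1$ copies. Indeed, let $\DD=\{\y\colon\exists\ww,\ L(\y,\ww)+\cv\in K\}$ with $L$ linear and $K$ a convex cone. For $\lambda\geq0$ we have $\z\in\lambda\DD$ if and only if $L(\z,\ww)+\lambda\cv\in K$ for some $\ww$. For $\lambda=0$ this holds because such a $\z$ satisfies $\DD+\R_+\z\subseteq\DD$ and so vanishes. We will use the following elementary property of this standard formulation.

\begin{lem}\label{lem:Product}
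For all $\x\in\DD$ and $\uu\in\TT$ we have $(\x,\uu,\x\uu\T)\in\PP(\DD,\TT)$. If $\x\in\ext(\DD)$ and $(\x,\uu,\Psi)\in\PP(\DD,\TT)$, then $\Psi=\x\uu\T$.
\end{lem}
\begin{proof}
For the first claim, let $\boldsymbol\lambda$ be the barycentric coordinates of $\uu$ and set $\z_j=\lambda_j\x$. For the second, write $\z_j=\lambda_j\y_j$ with $\y_j\in\DD$. Since $\x=\sum_j\lambda_j\y_j$ is extreme, $\y_j=\x$ whenever $\lambda_j>0$. Hence $\Psi=\sum_j\lambda_j\x\vv_j\T=\x\uu\T$.
\end{proof}

\begin{thm}\label{thm:Explicit}
Let Assumption~\ref{asm:Set} hold with $\DD$ compact, and let $f$ be as in \eqref{eqn:GablClass} with $h$ finite on $\XX$. Choose simplices $\TT_1\supseteq\DD$ and $\TT_2\supseteq\UU$ and a closed convex set $\CC$ with $\GG(\UU\times\XX)\subseteq\CC\subseteq\mathcal S^{n+q+1}$. Then
\[
g(\x):=h(\x)+\sup_{\Psi,\uu,\Ub,\Xb}\left\{
\begin{array}{l}
\Ab\bullet\Xb+2\av\T\x+2\Bb\T\bullet\Psi+\Cb\bullet\Ub+2\cv\T\uu\colon\\[1mm]
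\begin{bmatrix}1&\uu\T&\x\T\\ \uu&\Ub&\Psi\T\\ \x&\Psi&\Xb\end{bmatrix}\in\CC,\quad
\begin{array}{l}(\uu,\Ub)\in\GG(\UU),\\ (\x,\x,\Xb)\in\PP(\DD,\TT_1),\\ (\x,\uu,\Psi)\in\PP(\DD,\TT_2)\end{array}
\end{array}\right\}
\]
is a proper, upper semicontinuous concave function and a concave tent of $f$ over $\XX$.
\end{thm}
\begin{proof}
The constraints define a compact convex set of tuples $(\x,\Psi,\uu,\Ub,\Xb)$. So the supremum is concave, upper semicontinuous and nowhere $+\infty$, and the same holds after adding $h$. Let $\x\in\XX$. For each $\uu\in\UU$ the choice $(\Psi,\Ub,\Xb)=(\x\uu\T,\uu\uu\T,\x\x\T)$ is feasible, whence $g(\x)\geq f(\x)$. Conversely, Lemma~\ref{lem:Product} forces $\Xb=\x\x\T$ and $\Psi=\x\uu\T$. The objective then equals $\x\T\Ab\x+2\av\T\x+\Cb\bullet\Ub+2(\Bb\x+\cv)\T\uu$. It is affine in $(\uu,\Ub)$, so its maximum over $\GG(\UU)$ is its maximum over the points $(\uu,\uu\uu\T)$ with $\uu\in\UU$. This maximum is $f(\x)-h(\x)$.
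\end{proof}

\begin{rem}
The choice $\CC=\mathcal S^{n+q+1}$ is allowed. Under the hypotheses of \cite[Theorem 8]{gabl} we may instead take an ellipsoid for $\DD$ and include all constraints of that theorem in $\CC$. Our tent is then nowhere larger than the one obtained there.
\end{rem}

\subsection{Exact arithmetic on a parabola}
For $a\in\R$ write $\pr a:=(a,a^2)$. For a vector $\av$, let $\pr\av$ be the list of the pairs $\pr{a_i}$.

\begin{defn}
Let $F$ be a bounded map from a bounded subset of $\R^k$ to $\R^m$. A system with distinguished input and output variables \emph{computes} $F$ if the following holds for each $\av$ in the domain of $F$: with the input fixed at $\pr\av$ the system is solvable, and every solution has output $\pr{F(\av)}$.
\end{defn}

We will use two consequences. First, systems can be composed by identifying outputs with inputs, and one output may serve as input many times. Sizes add up, and a composition of bounded systems is bounded. Second, a map computed by a bounded system is continuous. Indeed, if $\av_k\to\av$ in the domain, then solutions for the inputs $\pr{\av_k}$ stay in a compact set, and each of their cluster points is a solution for the input $\pr\av$.

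Every input and output pair below is constrained to lie in
\[
\QQ:=\{(a,A)\colon a^2\le A\le R^2\},
\]
where $R$ bounds the absolute values of all numbers in the computation at hand. The value of $R$ does not affect sizes. Each $\pr a$ with $|a|\le R$ is an extreme point of $\QQ$. Given a pair $(a,A)\in\QQ$ and a single variable $y\in[0,1]$, we write $a\odot y$ for the first entry of a new vector $\psi\in\R^2$ that is subject to $((a,A),y,\psi)\in\PP(\QQ,[0,1])$. This is a bounded system of constant size. By Lemma~\ref{lem:Product} it is always solvable, and
\begin{equation}\label{eqn:Odot}
A=a^2\quad\Longrightarrow\quad a\odot y=ay.
\end{equation}
Finally, let $\theta(0):=0$ and $\theta(a):=1$ for $a\neq0$. We apply $\theta$ to vectors entrywise.

\begin{lem}\label{lem:Gates}
On bounded domains the following hold.
\begin{itemize}
\item[a)] Constants, $a+b$, $ab$, $|a|$, $\min\{a,b\}$, $\max\{a,b\}$ and $\sqrt a$ (for $a\geq0$) are computed by bounded systems of constant size. So is $c/a$ on any domain where $a\neq0$ and $c/a$ is bounded.
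\item[b)] The function $\theta$ is computed by a system of constant size.
\end{itemize}
\end{lem}
\begin{proof}
Constants are given by linear equations. Fix a triangle $\TT\supseteq\QQ$, take pairs $(a,A),(b,B)\in\QQ$ and impose $((a,A),(b,B),\Psi)\in\PP(\QQ,\TT)$. By Lemma~\ref{lem:Product} this is solvable, and
\begin{equation}\label{eqn:Psi}
A=a^2\quad\Longrightarrow\quad(\Psi_{11},\Psi_{22})=(ab,\ a^2B),
\end{equation}
whether or not $B=b^2$. The output $(\Psi_{11},\Psi_{22})$ thus computes the product, and the output $(a+b,\ A+2\Psi_{11}+B)$ computes the sum. For the quotient, equate $(\Psi_{11},\Psi_{22})$ with the input pair of $c$ and declare $(b,B)$ to be the output. Then \eqref{eqn:Psi} gives $(b,B)=\pr{c/a}$.

For the unary functions let $(a,A)$ be the input and $(w,W)$ the output, and recall that $w^2\le W$. The constraints $W=A$, $w\geq a$, $w\geq-a$ compute $|a|$. Minimum and maximum are $\frac12(a+b\mp|a-b|)$. For the square root impose
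\[
W=a,\qquad w,y\geq0,\qquad y^2\le aA,\qquad a^2\le wy.
\]
If $A=a^2$, these give $w\le a^{1/2}$, $y\le a^{3/2}$ and $wy\geq a^2$. The only solution is $w=a^{1/2}$, $y=a^{3/2}$. All of these systems are bounded.

For b) impose
\[
W=w\in[0,1],\qquad a\odot w=a,\qquad y\geq0,\qquad w^2\le Ay,
\]
and let $A=a^2$. If $a=0$, the last constraint forces $w=0$, which is feasible. If $a\neq0$, then \eqref{eqn:Odot} forces $w=1$, which is feasible with $y=1/A$.
\end{proof}

\subsection{Real roots of polynomials}
Square roots do not suffice for semialgebraic functions, so we need roots of arbitrary degree. Recall that a polynomial of degree at most $d$ has a unique expansion $p(s)=\sum_{k=0}^d\binom dk\beta_ks^k(1-s)^{d-k}$. Its \emph{Bernstein coefficients} $\beta_k$ satisfy $\beta_0=p(0)$ and $\beta_d=p(1)$, and those of $p'$ are $d(\beta_{k+1}-\beta_k)$. Define $\y(s)\in\R^{d+2}$ by $y_k(s):=s^k(1-s)^{d+1-k}$, $k\in\irg0{d+1}$.

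\begin{lem}\label{lem:LogConvex}
Let $d\geq1$, and let the Bernstein coefficients of $p$ be monotone and not all equal, with $\beta_0\beta_d\le0$. Then $p$ has exactly one zero $\sigma\in[0,1]$, and $\y(\sigma)$ is the only $\y\in[0,1]^{d+2}$ with
\begin{equation}\label{eqn:LogConvex}
\begin{gathered}
y_k^2\le y_{k-1}y_{k+1},\ k\in\irg1d,\qquad \sum_{k=0}^{d+1}\binom{d+1}ky_k=1,\\
\sum_{k=0}^d\binom dk\beta_ky_k=0,\qquad\sum_{k=0}^d\binom dk\beta_ky_{k+1}=0.
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
We may assume that the $\beta_k$ are nondecreasing. Then $p'>0$ on $(0,1)$ and $p(0)\le0\le p(1)$, so $\sigma$ exists and is unique. For $s\in[0,1]$ the vector $\y(s)$ satisfies the first line of \eqref{eqn:LogConvex}, and the sums in the second line equal $(1-s)p(s)$ and $sp(s)$. So $\y(s)$ is a solution exactly if $s=\sigma$. It remains to show that every solution has the form $\y(s)$.

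If some entry of $\y$ vanishes, the quadratic inequalities successively give $y_1=\dots=y_d=0$. The second line becomes $\beta_0y_0=\beta_dy_{d+1}=0$. As $\beta_0\neq\beta_d$, one of $y_0,y_{d+1}$ vanishes, so $\y$ is $\y(1)$ or $\y(0)$.

If all entries are positive, the ratios $\zeta_k:=y_{k+1}/y_k$, $k\in\irg0d$, are nondecreasing, and the first equation of the second line forces $\beta_0<0<\beta_d$. Let $m$ be the first index with $\beta_m>0$. The second line yields
\[
\sum_{k=0}^d\binom dky_k\,\beta_k(\zeta_k-\zeta_m)=0.
\]
Each term is nonnegative, since $\beta_k$ and $\zeta_k-\zeta_m$ are both nonpositive for $k<m$ and both nonnegative for $k\geq m$. So all terms vanish, and those with $k=0$ and $k=d$ give $\zeta_0=\zeta_m=\zeta_d$. Hence $\y$ is a geometric sequence, and the normalization gives $\y=\y(s)$ with $s=\zeta_0/(1+\zeta_0)$.
\end{proof}

The recursion in the next proof is the one that defines the virtual roots in \cite{glm}. What we add is its realization by a convex system.

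\begin{prop}\label{prop:Roots}
Fix a bounded set of monic real polynomials $P$ of degree $d\geq1$. A bounded system of size $O(d^6)$ computes, from the coefficients of $P$, a list of $d$ numbers that contains every real zero of $P$.
\end{prop}
\begin{proof}
We begin with a single interval. Let $S$ be a polynomial of degree $j\in\irg1d$ and let $l\le r$, with all data ranging over a bounded set. Suppose that none of $S',\dots,S^{(j)}$ has a zero in $(l,r)$. Then $|S|$ has a unique minimizer $\rho(S,l,r)$ on $[l,r]$, namely the point where $S$ equals the median $c$ of $S(l)$, $0$ and $S(r)$. We claim that a bounded system of size $O(d^2)$ computes $\rho$.

By Lemma~\ref{lem:Gates}~a), $O(d^2)$ operations give $c$ and the Bernstein coefficients $\beta_0,\dots,\beta_j$ of
\[
p(s):=S(l+(r-l)s)-c.
\]
Add variables $\y\in[0,1]^{j+2}$ and the constraints \eqref{eqn:LogConvex} for degree $j$, with each product $\beta_ky_i$ replaced by $\beta_k\odot y_i$. By \eqref{eqn:Odot} the replacement does not change the feasible $\y$. The entries of $\y(s)$ span the polynomials of degree at most $j+1\geq2$, so there is a linear map $L$ with $L(\y(s))=\pr s$ for all $s$. Feed $\pr{r-l}$ as first and $L(\y)$ as second argument into the system for the product, and add $l$ to the result.

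Suppose $l<r$. If a polynomial $p$ of degree at most $j$ is such that none of $p',\dots,p^{(j)}$ changes sign on $[0,1]$, then its Bernstein coefficients are monotone. This is trivial for $j=1$. For $j>1$ the coefficients of $p'$ are monotone by induction, so they lie between $p'(0)$ and $p'(1)$, and hence no two of them have opposite signs. In our case, moreover, $\beta_0=S(l)-c$ and $\beta_j=S(r)-c$ are distinct and $\beta_0\beta_j\le0$. Lemma~\ref{lem:LogConvex} gives $L(\y)=\pr\sigma$, and the result is $l+(r-l)\sigma=\rho(S,l,r)$.

Suppose $l=r$. Then all $\beta_k$ vanish and $\y=\y(0)$ is feasible. Other $\y$ are feasible too, but by \eqref{eqn:Psi} the product has output $\pr0$ for each of them. The result is $l$, and the claim is proved.

Now choose $R_0$ such that $[-R_0,R_0]$ contains the real zeros of all admissible $P$, and put $S_j:=P^{(d-j)}$, which has degree $j$. For $j=0,\dots,d$ we construct
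\[
-R_0=r_{j,0}\le r_{j,1}\le\dots\le r_{j,j}\le r_{j,j+1}=R_0
\]
such that all zeros of $S_j$ in $[-R_0,R_0]$ occur among $r_{j,1},\dots,r_{j,j}$. For $j=0$ there is nothing to do. For $j\geq1$ and $i\in\irg1j$, the derivative $S_{j-1}$ of $S_j$ has no zero in the interior of $I:=[r_{j-1,i-1},r_{j-1,i}]$. Let $r_{j,i}$ be the unique minimizer of $|S_j|$ on $I$. These intervals cover $[-R_0,R_0]$, so the new list has the required property.

To compute $r_{j,i}$, project all $O(d^2)$ numbers $r_{j',i'}$ with $j'<j$ onto $I$ and sort them as $t_0\le\dots\le t_N$. This takes $O(d^4)$ minima and maxima, and $I=[t_0,t_N]$. None of $S_{j-1},\dots,S_0$ vanishes in any $(t_{k-1},t_k)$, so the claim applies to these subintervals. On $I$, the function $|S_j|$ strictly decreases up to $r_{j,i}$ and strictly increases afterwards. Thus $\rho(S_j,t_{k-1},t_k)$ is the projection of $r_{j,i}$ onto $[t_{k-1},t_k]$, and
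\[
r_{j,i}=t_0+\sum_{k=1}^N\big(\rho(S_j,t_{k-1},t_k)-t_{k-1}\big).
\]
Each of the $O(d^2)$ numbers $r_{j,i}$ therefore costs a bounded system of size $O(d^4)$. The output is $r_{d,1},\dots,r_{d,d}$.
\end{proof}

\subsection{Concave tents of semialgebraic functions}
Two more lemmas are needed. The first confines all discontinuities of $f$ to a single layer of zero tests and one final division.

\begin{lem}\label{lem:NormalForm}
Under Assumption~\ref{asm:Function} there are $m=\poly(\ell)$ and maps $\av\colon\ZZ\to\R^m$ and $\mu,\nu\colon\ZZ\times[0,1]^m\to\R$, all computed by bounded systems of size $\poly(\ell)$, such that
\[
\nu(\x,\tv)>0\quad\text{and}\quad f(\x)=\frac{\mu(\x,\tv)}{\nu(\x,\tv)}\qquad\text{whenever }\x\in\ZZ,\ \tv=\theta(\av(\x)).
\]
\end{lem}
\begin{proof}
Write the polynomials in $\Phi$ as $P_i(\x,t)=\sum_{k=0}^\ell c_{ik}(\x)t^k$. There are at most $\ell$ of them. For each $i$ and $k\in\irg1\ell$, apply Proposition~\ref{prop:Roots} to the monic polynomial
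\[
\tilde P_{ik}(z):=z^k+\sum_{r<k}c_{ir}c_{ik}^{k-1-r}z^r,\qquad\text{which satisfies}\quad\tilde P_{ik}(c_{ik}t)=c_{ik}^{k-1}\sum_{r\le k}c_{ir}t^r.
\]
For a triple $J=(i,k,j)$ with $j\in\irg1k$, let $\eta_J(\x)$ be the $j$-th number in the resulting list and put $c_J:=c_{ik}$. Call $J$ \emph{good} at $\x$ if $c_J\neq0$ and $\Phi(\x,\eta_J/c_J)$ holds. In that case $\eta_J=c_Jf(\x)$.

Every $\x\in\ZZ$ has a good triple. Indeed, $f(\x)$ is a zero of some $P_i(\x,\cdot)$ that is not the zero polynomial, since otherwise $\Phi(\x,\cdot)$ would hold on a whole neighborhood of $f(\x)$. Let $k\geq1$ be the degree of this polynomial. Then $c_{ik}\neq0$ and $c_{ik}f(\x)$ is a real zero of $\tilde P_{ik}$, so it occurs in the list.

If $c_J\neq0$, then $P_{i'}(\x,\eta_J/c_J)$ has the same sign as $b_{Ji'}:=\sum_{r=0}^\ell c_{i'r}\eta_J^rc_J^{2\ell-r}$. Let $\av(\x)$ list all numbers $c_J$, $|b_{Ji'}|+b_{Ji'}$ and $|b_{Ji'}|-b_{Ji'}$. The entries of $\theta(\av(\x))$ then indicate whether $c_J\neq0$, $b_{Ji'}>0$ and $b_{Ji'}<0$. Translate negations in $\Phi$ into $\chi\mapsto1-\chi$ and conjunctions into products. This gives polynomials $\chi_J(\tv)$, each evaluated with $O(\ell)$ operations, such that $\chi_J(\theta(\av(\x)))$ is $1$ if $J$ is good at $\x$ and $0$ otherwise. The functions
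\[
\mu(\x,\tv):=\sum_J\chi_J(\tv)\,c_J(\x)\,\eta_J(\x),\qquad\nu(\x,\tv):=\sum_J\chi_J(\tv)\,c_J(\x)^2
\]
have the stated property. There are at most $\ell^3$ triples, and only Lemma~\ref{lem:Gates}~a) and Proposition~\ref{prop:Roots} were used.
\end{proof}

The second lemma is a planar form of the effective \L ojasiewicz inequality (compare \cite{solerno}). We include its short proof.

\begin{lem}\label{lem:Loja}
Let $\WW\subseteq\R^2_+$ be compact and described by a formula whose polynomials have degree at most $\delta$, where $\delta\geq1$. Suppose that $(0,w)\in\WW$ only if $w=0$. Then there is $C>0$ with $w^\delta\le Cv$ for all $(v,w)\in\WW$.
\end{lem}
\begin{proof}
Otherwise there are $(v_k,w_k)\in\WW$ with $w_k^\delta>kv_k$, and we may take $v_k$ minimal for the given $w_k$. Then $w_k>0$, $v_k>0$ and $v_k\to0$, so $w_k\to0$ by compactness. By minimality, $(v_k,w_k)$ is a boundary point of $\WW$ and hence a zero of some nonzero polynomial $\pi$ of the formula. Along a subsequence, $\pi$ does not depend on $k$. After dividing $\pi$ by a power of $v$ we may assume that $\pi(0,\cdot)$ is not the zero polynomial. With suitable constants $c,c'>0$ we get for large $k$
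\[
c\,w_k^\delta\le|\pi(0,w_k)|=|\pi(0,w_k)-\pi(v_k,w_k)|\le c'v_k,
\]
which contradicts $w_k^\delta>kv_k$.
\end{proof}

To bound $\delta$ we use quantifier elimination for one block \cite[Theorem 14.16]{bpr}: if a subset of $\R^{2+N}$ is described by a formula with polynomials of degree at most $d\geq2$, then its projection onto $\R^2$ is described by a formula with polynomials of degree $d^{O(N)}$. We can now prove our main theorem.

\begin{thm}\label{thm:Main}
Let Assumptions~\ref{asm:Set} and~\ref{asm:Function} hold and let $\TT\supseteq\DD$ be a simplex. There is a set $\FF\subseteq\R^{2n+1}$, independent of $\XX$ and $\DD$ and represented by a system of size $\poly(\ell)$, such that
\begin{equation}\label{eqn:MainTent}
g(\x):=\sup_{\Xb,t}\big\{t\colon(\x,\x,\Xb)\in\PP(\DD,\TT),\ (\x,\diag(\Xb),t)\in\FF\big\}
\end{equation}
has the following properties.
\begin{itemize}
\item[a)] It is a concave tent of $f$ over $\XX$, carried by the set $\KK$ of feasible pairs $(\x,t)$. In particular, it is an soc (psd) tent if $\DD$ is soc-representable (psd-representable).
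\item[b)] If $f$ is upper semicontinuous on $\ZZ$, then $\FF$ can be chosen, still with size $\poly(\ell)$, so that $g$ is closed whenever $\DD$ is compact.
\end{itemize}
\end{thm}
\begin{proof}
For $\x\in\XX$, Lemma~\ref{lem:Product} shows that the first constraint in \eqref{eqn:MainTent} has the unique solution $\Xb=\x\x\T$. The pairs $(x_i,\Xb_{ii})$ then form $\pr\x$. Put
\[
M:=1+\sup_{\ZZ}f,\qquad\varphi(\x):=\frac1{M-f(\x)}\in(0,1].
\]
We will construct a system $\Sigma$ of size $\poly(\ell)$, with $n$ input pairs and a variable $\tau\in[0,1]$, such that
\begin{equation}\label{eqn:Goal}
\text{for }\x\in\ZZ\text{ and input }\pr\x,\text{ the largest feasible value of }\tau\text{ is }\varphi(\x).
\end{equation}
Given $\Sigma$, add the second-order cone constraint $1\le\tau(M-t)$ and let $\FF$ be the projection onto the inputs and $t$. Then $t\le M$ on $\FF$, and for $\x\in\XX$ the largest feasible $t$ is $M-1/\varphi(\x)=f(\x)$. This gives a). If $\Sigma$ is bounded and $\DD$ is compact, then $\KK$ arises from a closed set by projecting out bounded variables, so $\KK$ is closed.

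Take $\av,\mu,\nu$ from Lemma~\ref{lem:NormalForm}. For a), let $\Sigma$ compute $\tv=\theta(\av(\x))$ by Lemma~\ref{lem:Gates}~b), then compute $\nu$ and $M\nu-\mu$ at $(\x,\tv)$, and impose
\begin{equation}\label{eqn:Final}
(M\nu-\mu)\odot\tau\le\nu.
\end{equation}
By \eqref{eqn:Odot} this says $(M-f(\x))\tau\le1$, so \eqref{eqn:Goal} holds.

For b) we need a bounded $\Sigma$, and no bounded system computes the discontinuous function $\theta$. We smooth the tests at a scale $\varepsilon$, compensate for the error, and finally try several scales at once.

\emph{Smoothing.} For $\x\in\ZZ$ and $\varepsilon\in(0,1]$ define
\[
\vartheta_i:=\frac{\min\{|a_i(\x)|,\varepsilon\}}{\varepsilon}\in[0,1],\quad
v:=\varepsilon\sum_{i=1}^m\vartheta_i(1-\vartheta_i),\quad
\alpha:=\varepsilon\,(M\nu-\mu)(\x,\tv),\quad
\beta:=\varepsilon\,\nu(\x,\tv).
\]
By Lemma~\ref{lem:Gates}~a), these functions of $(\x,\varepsilon)$ are computed by a bounded system of size $\poly(\ell)$, so they are continuous. The last three are $O(\varepsilon)$ uniformly in $\x$ and extend continuously by zero to $\varepsilon=0$. For $\varepsilon>0$ we have $v=0$ exactly if each $a_i(\x)$ is either zero or at least $\varepsilon$ in absolute value. In that case $\tv=\theta(\av(\x))$, and therefore
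\begin{equation}\label{eqn:Exact}
\varepsilon>0,\ v=0\quad\Longrightarrow\quad\alpha>0,\ \beta/\alpha=\varphi(\x).
\end{equation}

\emph{Compensating.} The set $\HH:=\{(\x,\tau)\colon\x\in\ZZ,\ 0\le\tau\le\varphi(\x)\}$ is compact, because $f$ and hence $\varphi$ are upper semicontinuous. Put $w:=\max\{0,\alpha\tau-\beta\}$ and let $\WW\subseteq\R^2_+$ be the image of $\HH\times[0,1]$ under $(\x,\tau,\varepsilon)\mapsto(v,w)$. This set is compact, and by \eqref{eqn:Exact} it meets the line $v=0$ only at the origin.

Apart from the origin, $\WW$ is the projection of the set described by $\Phi(\x,t)$, $\tau\geq0$, $\tau(M-t)\le1$, $0<\varepsilon\le1$ and a system that computes $(v,w)$, with its inputs equated to $\pr\x,\pr\tau,\pr\varepsilon$. This description has $\poly(\ell)$ variables and degree at most $\max\{\ell,2\}$. By quantifier elimination, $\WW$ is described by polynomials of degree at most $\delta=2^\kappa$ for an integer $\kappa=\poly(\ell)$. Lemma~\ref{lem:Loja} gives $C>0$ with
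\begin{equation}\label{eqn:Valid}
\alpha\tau\le\beta+(Cv)^{1/\delta}\qquad\text{for all }(\x,\tau)\in\HH,\ \varepsilon\in(0,1].
\end{equation}
Let $\Sigma'$ be the system that computes $\alpha$ and $\beta+(Cv)^{1/\delta}$ on $\ZZ\times(0,1]$, using $\kappa$ successive square roots, and imposes
\[
\tau\in[0,1],\qquad\alpha\odot\tau\le\beta+(Cv)^{1/\delta}.
\]
It is bounded and has size $\poly(\ell)$. For $\x\in\ZZ$ and inputs $\pr\x,\pr\varepsilon$ it has two properties.
\begin{itemize}
\item[(i)] The value $\tau=\varphi(\x)$ is feasible for every $\varepsilon\in[0,1]$. For $\varepsilon>0$ this is \eqref{eqn:Valid}. For $\varepsilon=0$, take a cluster point of solutions with $\varepsilon\downarrow0$ in the compact solution set of $\Sigma'$.
\item[(ii)] If $\varepsilon\in(0,1]$ and $v=0$, then every feasible $\tau$ is at most $\varphi(\x)$, by \eqref{eqn:Exact}.
\end{itemize}

\emph{Choosing the scales.} Let $\Sigma$ compute $\varepsilon_0:=1$ and $\varepsilon_i:=\min\{1,|a_i(\x)|\}$, $i\in\irg1m$, and contain one copy of $\Sigma'$ for each of these $m+1$ values. All copies share the input $\pr\x$ and the variable $\tau$. Then $\Sigma$ is bounded and has size $\poly(\ell)$. By (i), $\tau=\varphi(\x)$ is feasible. The smallest positive number among $\varepsilon_0,\dots,\varepsilon_m$ is at most every nonzero $|a_i(\x)|$, so $v=0$ in the corresponding copy. By (ii), no larger $\tau$ is feasible. This proves \eqref{eqn:Goal} and hence b).
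\end{proof}

In particular, the functions \eqref{eqn:GablClass} with semialgebraic data have closed soc tents in the setting of \cite[Theorem 8]{gabl}, provided $h$ is finite on $\ZZ$. This holds even where $\GG(\UU)$ or the hypograph of $h$ has no semidefinite representation. If $f$ is given by an evaluation procedure instead of a formula, the construction is smaller.

\begin{cor}\label{cor:Programs}
Let Assumption~\ref{asm:Set} hold. Suppose that $f$ is bounded above on $\XX$ and is evaluated by a straight-line program with real constants and $N$ operations from $+,-,\times,/,\sqrt{\cdot},\sign$, all defined at every $\x\in\XX$. Then Theorem~\ref{thm:Main}~a) holds for a set $\FF$ represented by a system of size $O(n+N)$. If $\DD$ is compact and $\sign$ is not used, the tent is closed.
\end{cor}
\begin{proof}
Intermediate values may be unbounded, so as in \cite{tv} we store each as a fraction $\mu/\nu$ with $\nu>0$. Sums and products follow the usual rules. For the other operations we use
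\[
\Big(\frac\mu\nu\Big)^{-1}=\frac{\mu\nu}{\mu^2},\qquad\sqrt{\frac\mu\nu}=\frac{\sqrt{\mu\nu}}\nu,\qquad\sign\frac\mu\nu=\frac{\theta(|\mu|+\mu)-\theta(|\mu|-\mu)}1.
\]
Numerators and denominators are obtained without division and are thus bounded on $\XX$. By Lemma~\ref{lem:Gates}, a system of size $O(n+N)$ computes $\mu$ and $\nu>0$ with $f=\mu/\nu$ on $\XX$, and it is bounded if $\sign$ is absent. Now put $M:=1+\sup_\XX f$, impose \eqref{eqn:Final} and conclude as in the first paragraph of the previous proof.
\end{proof}

For example, the zero norm $\sum_i\sign(x_i)^2$ and the function $\sum_i\sqrt{|x_i|}$ both need only a system of size $O(n)$ besides $\PP(\DD,\TT)$.

\subsubsection{Sharpness of the hypotheses}
Combining the main theorem with the necessary conditions gives a complete characterization.

\begin{thm}\label{thm:Characterization}
Let $\XX$ be nonempty, compact and semialgebraic, and read ``conic'' either as ``soc'' throughout or as ``psd'' throughout. The following are equivalent.
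\begin{itemize}
\item[a)] $\XX\subseteq\ext(\DD)$ for some compact conic-representable set $\DD$.
\item[b)] The function $\|\x\|_2^2$ has a closed conic tent over $\XX$.
\item[c)] A function $f\colon\XX\to\R$ has a closed conic tent over $\XX$ if and only if it is semialgebraic and upper semicontinuous.
\end{itemize}
The statements are also equivalent if ``compact'' in a) is replaced by ``bounded'', the word ``closed'' is dropped, and ``upper semicontinuous'' is replaced by ``bounded above''.
\end{thm}
\begin{proof}
An upper semicontinuous function on $\XX$ is bounded above. So in both versions a) implies c) by Theorem~\ref{thm:Main} with $\ZZ=\XX$ and Proposition~\ref{prop:Necessary}~a). Clearly c) implies b), and b) implies a) by Proposition~\ref{prop:Necessary}~b).
\end{proof}

Linear constraints cannot take the place of second-order cones. An affine function agrees with $x_1^2$ at no more than four points of the unit circle, so $x_1^2$ has no polyhedral tent there. The next example shows that a) cannot be weakened to $\XX\subseteq\ext(\conv(\XX))$.

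\begin{exmp}\label{exmp:NoTent}
By \cite{sch18} there is a compact convex semialgebraic set $\mathcal B\subseteq\R^k$ that is not psd-representable. Passing to its affine hull, we may assume that $\oo$ is an interior point. Let $\gamma$ be its gauge, and let $\XX$ be the boundary of
\[
\EE:=\{(\y,s)\in\R^{k+1}\colon\gamma(\y)+\|\y\|_2^2+s^2-s\le0\}.
\]
The defining function is strictly convex, coercive and negative at $(\oo,\frac12)$. Hence $\XX=\ext(\EE)$ is compact and semialgebraic, and every continuous function has a concave tent over $\XX$ by \cite[Proposition 2]{gabl}.

All points of $\EE$ satisfy $\gamma(\y)\le s$. If $\gamma(\y)<s$, then $\lambda(\y,s)\in\EE$ for small $\lambda>0$. So the closed conic hull of $\EE$ is $\{(\y,s)\colon\gamma(\y)\le s\}$, whose section at $s=1$ is $\mathcal B$. Sections, conic hulls and closures preserve psd-representability \cite[Lemma 1.4, Proposition 1.6, Corollary 1.9]{sch21}. Therefore $\EE$ is not psd-representable.

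Now let $\DD$ be convex with $\XX\subseteq\ext(\DD)$. Then $\DD\supseteq\EE$. A point of $\DD\setminus\EE$ and an interior point of $\EE$ would span an open segment in $\DD$ that meets $\XX$, which is impossible. So $\DD=\EE$, and by Proposition~\ref{prop:Necessary}~b) the squared Euclidean norm has no psd tent over $\XX$.
\end{exmp}

\subsection{A one-variable lifting for general $\XX$}
For sets that violate Assumption~\ref{asm:Set}, the double lifting of \cite[Theorem 12]{gabl} adds $n(n+1)/2$ decision variables and minimizes over $\GG(\XX)$. We use the classical lifting onto a paraboloid \cite{es} instead. Since our objectives may be discontinuous, they can also absorb the constraints, so no knowledge of $\conv(\XX)$ or $\GG(\XX)$ is required.

\begin{cor}\label{cor:Lifting}
Let $\XX\neq\emptyset$ lie in the ball of radius $r$ around $\oo$, and let $f\colon\XX\to\R$ be bounded above. Suppose that $\XX$ and the graph of $f$ are described by formulas of length at most $\ell$. Then there is a concave function $g$, given as in Definition~\ref{def:ConicTent} by a system of size $\poly(\ell)$, such that $g(\x,\|\x\|_2^2)=f(\x)$ on $\XX$ and
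\[
\inf_{\x\in\XX}f(\x)=\inf_{\x,s}\{g(\x,s)\colon\|\x\|_2^2\le s\le r^2\}.
\]
\end{cor}
\begin{proof}
The feasible set $\DD$ on the right is represented by a system of size $O(n)$. It is the convex hull of the compact set $\ZZ:=\ext(\DD)=\{(\x,\|\x\|_2^2)\colon\|\x\|_2\le r\}$. On $\ZZ$ define $\tilde f(\x,s):=f(\x)$ if $\x\in\XX$ and $\tilde f(\x,s):=1+\sup_\XX f$ otherwise. Its graph is described by a formula of length $O(\ell)$. Let $g$ be the tent of $\tilde f$ over $\ZZ$ from Theorem~\ref{thm:Main}~a). By concavity, $\inf_\DD g=\inf_\ZZ\tilde f=\inf_\XX f$.
\end{proof}

\subsection*{Conclusion}
We have determined the compact semialgebraic sets over which all quadratic functions have conic tents. Over these sets the same is true for every semialgebraic function that is bounded above, and polynomially many second-order cone constraints suffice beyond the description of $\DD$. Our bounds count variables and constraints only. The coefficients are real and may be very large, and we make no claim about numerical behavior or about the distance of \eqref{eqn:MainTent} from the concave envelope. Both matter for heuristics such as the one in \cite{gabl} and remain to be studied.

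\end{document}
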